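# A Short Proof of Strong Convergence of the Duan–Zhao Algorithm for Equilibrium Problems and Strict Pseudo-contractions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Duan and Zhao gave a strong convergence theorem for an explicit algorithm that seeks a common solution of finitely many monotone equilibrium problems and of the fixed point problems for countably many strict pseudo-contractions in a real Hilbert space. The theorem assumes, in particular, that a common solution exists, that the step sizes tend to zero with divergent sum, and that the resolvent parameters stay away from zero. We give a short proof under their hypotheses, two of which turn out to be unnecessary. The proof rests on one observation: each step either contracts the distance to the solution by a prescribed factor, or satisfies the inequality that governs the implicit scheme. No lemma on recursive inequalities, asymptotic regularity estimate or limit $W$-mapping is needed.

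**Key–Words:** Equilibrium problem; Strict pseudo-contraction; $W$-mapping; Variational inequality; Strong convergence.

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H\ne\{0\}$. The equilibrium problem for a bifunction $F:C\times C\to\mathbb R$ asks for a point $x\in C$ with

$$F(x,y)\ge0\qquad\forall y\in C. \tag{1}$$

We write $EP(F)$ for its set of solutions. Systems of such problems were studied by Combettes and Hirstoaga [1].

Following Browder and Petryshyn [2], we call $S:C\to C$ a $\kappa$-strict pseudo-contraction, where $0\le\kappa<1$, if

$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2\qquad\forall x,y\in C.$$

Its fixed point set is written $\operatorname{Fix}(S)$.

In 2010, Tian [3] combined the methods of Marino and Xu [4] and Yamada [5] in the iteration

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu A)Tx_n$$

for a nonexpansive mapping $T$. The other data satisfy the following hypothesis, which we keep throughout.

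**(H)** The mapping $f:H\to H$ is a contraction with coefficient $\rho\in(0,1)$. The operator $A:H\to H$ is $L$-Lipschitzian and $\eta$-strongly monotone, with $L,\eta>0$. Moreover $0<\mu<2\eta/L^2$ and $0<\gamma<\tau/\rho$, where $\tau=\mu(\eta-\mu L^2/2)$.

Building on this and on work of He, Liu and Cho [6], Duan and Zhao [7] treated bifunctions $F_1,\dots,F_M$ and strict pseudo-contractions $S_1,S_2,\dots$ together. Their algorithm starts from $x_1\in H$ and reads

$$\begin{cases}
u_n=T^{F_M}_{r_{M,n}}\cdots T^{F_1}_{r_{1,n}}x_n,\\
y_n=\beta_nx_n+(1-\beta_n)W_nu_n,\\
x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu A)y_n.
\end{cases}\tag{2}$$

Here $T_r^F$ is the resolvent of $F$, and $W_n$ is built from $S_1,\dots,S_n$ with weights $t_1,\dots,t_n$. Both are defined in Section 2, as are conditions (A1)–(A4). Put

$$\Omega=\bigcap_{i=1}^\infty\operatorname{Fix}(S_i)\cap\bigcap_{k=1}^M EP(F_k).$$

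**Theorem 1** ([7, Theorem 16]) *Assume (H), (A1)–(A4) for each $F_k$, $\Omega\neq\emptyset$ and $0<t_i\le b<1$. Suppose that*

*(i) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

*(ii) $0\le\liminf_n\beta_n\le\limsup_n\beta_n<1$;*

*(iii) $r_{k,n}>0$, $\liminf_n r_{k,n}>0$ and $r_{k,n+1}-r_{k,n}\to0$ for each $k$.*

*Then $\{x_n\}$ converges strongly to the point $x^*\in\Omega$ satisfying*

$$\langle(\gamma f-\mu A)x^*,\,q-x^*\rangle\le0\qquad\forall q\in\Omega. \tag{3}$$

The proof in [7] compares consecutive resolvents and $W$-mappings in order to obtain $x_{n+1}-x_n\to0$ from Suzuki's lemma [8]. It then uses the limit mapping $W=\lim W_n$ of Shimoji and Takahashi [9], and ends with Xu's lemma on recursive inequalities [10]. Suzuki's lemma requires $\liminf_n\beta_n>0$, so this argument does not cover all of (ii).

A shorter route is known for iterations of this kind. It goes back to Maingé [11], who examined the indices at which the distance to the solution increases. General convergence theorems for sequences of mappings are due to Saejung and Wongchan [12], Aoyama and Kohsaka [13], and Aoyama and Toyoda [14]. The closest work to ours is that of Sulaver [15], who treats a related viscosity scheme with $W$-mappings and needs neither $t_i\le b$ nor slowly varying resolvent parameters. The proofs in [14, 15] bound the orbit and derive a recurrence with an error term for the squared distance. They then argue twice: once at the indices of increase, and once on the whole sequence by Xu's lemma or its proof.

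In this paper we replace that machinery by one claim: for every $\varepsilon>0$ and all large $n$,

$$\|x_{n+1}-x^*\|\le\max\{\varepsilon,\ (1-c\alpha_n)\|x_n-x^*\|\},\qquad c=\tfrac12(\tau-\gamma\rho).$$

Convergence follows at once. The claim is easy to prove because $c$ is only half of the available contraction rate. At any step that fails to contract by the factor $1-c\alpha_n$, the other half yields

$$c\|x_{n+1}-x^*\|^2\le\langle(\gamma f-\mu A)x^*,\,x_{n+1}-x^*\rangle .$$

This is the inequality behind the usual convergence proofs for implicit schemes of Browder's type [16]; see [3, 4]. It supplies both the boundedness and the passage from weak to strong convergence. This modification of Maingé's test is our contribution, and we know of no earlier use of it. The other ingredients are known and are credited where they occur.

## 2 Preliminaries

We write $\rightharpoonup$ for weak and $\to$ for strong convergence. We use Banach's contraction principle, the weak sequential compactness of closed balls, and the weak closedness of closed convex sets. The projection $P_Dx$ onto a nonempty closed convex set $D$ is the unique $z\in D$ with $\langle x-z,q-z\rangle\le0$ for all $q\in D$. For $x,y\in H$ and $t\in\mathbb R$,

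$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{4}$$

The only other result we quote is the existence of resolvents, without which (2) is not defined. The four lemmas below are standard, and we include their proofs.

**Lemma 2** ([5]) *Under (H), we have $0<\tau\le\frac12$, and $I-\alpha\mu A$ is $(1-\alpha\tau)$-Lipschitzian for $0<\alpha\le1$.*

**Proof:** Clearly $\tau>0$. Expanding the square and using $\alpha^2\le\alpha$ gives

$$\|x-y-\alpha\mu(Ax-Ay)\|^2\le(1-2\alpha\mu\eta+\alpha^2\mu^2L^2)\|x-y\|^2\le(1-2\alpha\tau)\|x-y\|^2.$$

The case $\alpha=1$ shows that $\tau\le\frac12$. Finally, $1-2\alpha\tau\le(1-\alpha\tau)^2$. ∎

**Lemma 3** ([2]) *If $S:C\to C$ is a $\kappa$-strict pseudo-contraction and $\kappa\le\theta<1$, then $S'=\theta I+(1-\theta)S$ is nonexpansive and $\operatorname{Fix}(S')=\operatorname{Fix}(S)$.*

**Proof:** We have $I-S'=(1-\theta)(I-S)$, and (4) gives

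$$\|S'x-S'y\|^2\le\|x-y\|^2-(1-\theta)(\theta-\kappa)\|(I-S)x-(I-S)y\|^2.\qquad∎$$

Given $\kappa_i$-strict pseudo-contractions $S_i:C\to C$, choose $\theta_i\in[\kappa_i,1)$ and $t_i\in(0,1)$, and put $S_i'=\theta_iI+(1-\theta_i)S_i$. The $W$-mappings [9] are defined by

$$U_{n,n+1}=I,\qquad U_{n,i}=t_iS_i'U_{n,i+1}+(1-t_i)I\quad(i=n,\dots,1),\qquad W_n=U_{n,1}. \tag{5}$$

By downward induction on $i$, each $U_{n,i}$ is a nonexpansive self-mapping of $C$ that fixes every common fixed point of the $S_j$.

The conditions imposed on a bifunction $F$ are the following, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Under these conditions, a theorem of Blum and Oettli [17] (see also [1]) provides, for each $x\in H$ and $r>0$, a point $z\in C$ with

$$F(z,p)+\tfrac1r\langle p-z,z-x\rangle\ge0\qquad\forall p\in C. \tag{6}$$

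Let $w$ be such a point for the data $(y,s)$. Test the inequality for $z$ at $w$ and the inequality for $w$ at $z$, add, and use (A2). The result is

$$\Big\langle z-w,\ \frac{x-z}{r}-\frac{y-w}{s}\Big\rangle\ge0. \tag{7}$$

Taking $(y,s)=(x,r)$ shows that $z$ is unique. The resolvent is defined by $T_r^Fx=z$.

**Lemma 4** (cf. [1] and [15, Lemma 2.1]) *Let $F$ satisfy (A1)–(A4) and write $T_r=T_r^F$. For $r>0$ and $x,y\in H$:*

*(a) $\operatorname{Fix}(T_r)=EP(F)$;*

*(b) $\|T_rx-T_ry\|^2+\|(x-T_rx)-(y-T_ry)\|^2\le\|x-y\|^2$;*

*(c) if $z=T_rx$, then $\|z-T_1z\|\le\|x-z\|/r$.*

**Proof:** For (a), put $z=x$ in (6). The two vectors on the left of (b) have sum $x-y$, and their inner product is nonnegative by (7) with $s=r$. For (c), take $(y,s)=(z,1)$ in (7) and apply the Cauchy–Schwarz inequality. ∎

**Lemma 5** (Browder's demiclosedness principle) *Let $R:C\to C$ be nonexpansive. Then $\operatorname{Fix}(R)$ is closed and convex. If $z_n\in C$, $z_n\rightharpoonup q$ and $z_n-Rz_n\to0$, then $q\in\operatorname{Fix}(R)$.*

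**Proof:** For $y\in C$, the function $h_y(x)=\|x-Ry\|^2-\|x-y\|^2$ is continuous and affine, and $h_y(y)=\|y-Ry\|^2$. Hence

$$\operatorname{Fix}(R)=\{x\in C: h_y(x)\le0\ \ \forall y\in C\},$$

which is closed and convex. In the second assertion, $q\in C$, the sequence $\{z_n\}$ is bounded, and $\|z_n-Rq\|\le\|z_n-Rz_n\|+\|z_n-q\|$. Therefore $\|q-Rq\|^2=\lim_n h_q(z_n)\le0$. ∎

## 3 Main result and its proof

We prove Theorem 1 without the conditions $t_i\le b$ and $r_{k,n+1}-r_{k,n}\to0$. We take $\beta_n\in[0,1]$, as the proof in [7] tacitly does. Remark 8 covers the other real sequences that a literal reading of its condition (ii) would admit.

**Theorem 6** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and assume (H). Let $F_1,\dots,F_M$ satisfy (A1)–(A4), let $S_i:C\to C$ $(i\ge1)$ be $\kappa_i$-strict pseudo-contractions, and suppose $\Omega\ne\emptyset$. Let $W_n$ be given by (5), with $0<t_i<1$. Suppose that*

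*(i) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

*(ii) $\beta_n\in[0,1]$ and $\limsup_n\beta_n<1$;*

*(iii) $r_{k,n}>0$ and $\liminf_n r_{k,n}>0$ for each $k$.*

*Then (3) has a unique solution $x^*\in\Omega$, and for every $x_1\in H$ the sequence $\{x_n\}$ defined by (2) converges strongly to $x^*$.*

**Proof:** Put $c=(\tau-\gamma\rho)/2$, so that $0<c<\frac14$.

**Step 1.** *Normalization and the basic estimate.*

By Lemmas 3–5, $\Omega$ is closed and convex. By Lemma 2, $P_\Omega(I-\mu A+\gamma f)$ is a contraction with coefficient $1-2c$. Its unique fixed point $x^*$ is the unique solution of (3).

Move the origin to $x^*$: replace $C$, $F_k$, $S_i$, $f$, $A$ by $C-x^*$, $F_k(\cdot+x^*,\cdot+x^*)$, $S_i(\cdot+x^*)-x^*$, $f(\cdot+x^*)$, $A(\cdot+x^*)$. This preserves the hypotheses and translates the iterates by $-x^*$. So we may assume $x^*=0$. With $v=\gamma f(0)-\mu A0$, inequality (3) becomes

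$$\langle v,q\rangle\le0\qquad\forall q\in\Omega. \tag{8}$$

Denote the intermediate points of the $n$-th iteration by

$$u_n^0=x_n,\qquad u_n^k=T^{F_k}_{r_{k,n}}u_n^{k-1}\quad(1\le k\le M),\qquad w_n^i=U_{n,i}u_n\quad(1\le i\le n+1).$$

All the mappings here are nonexpansive and fix $0$, so

$$\|w_n^i\|\le\|u_n\|=\|u_n^M\|\le\dots\le\|u_n^0\|=\|x_n\|. \tag{9}$$

Since $y_n=\beta_nx_n+(1-\beta_n)w_n^1$, convexity gives

$$\|x_n\|^2-\|y_n\|^2\ge(1-\beta_n)\big(\|x_n\|^2-\|w_n^1\|^2\big)\ge0. \tag{10}$$

Now

$$x_{n+1}-\alpha_nv=\alpha_n\gamma\big(f(x_n)-f(0)\big)+(I-\alpha_n\mu A)y_n-(I-\alpha_n\mu A)0.$$

Lemma 2 and $\|y_n\|\le\|x_n\|$ therefore yield

$$\|x_{n+1}-\alpha_nv\|\le(1-2c\alpha_n)\|x_n\|\le(1-c\alpha_n)^2\|x_n\|. \tag{11}$$

**Step 2.** *If $\|x_n\|\to d<\infty$, $\|y_n\|\to d$ and $y_n\rightharpoonup q$ along an infinite set of indices, then $q\in\Omega$.*

All limits in this step are taken along that set. We use the principle behind strong nonexpansiveness [18]: if almost no norm is lost, the point hardly moves.

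By (10) and (ii), $\|w_n^1\|\to d$. By (9), $\|u_n^k\|\to d$ for every $k$. Lemma 4(b) with $y=0$ gives

$$\|u_n^k-u_n^{k-1}\|^2\le\|u_n^{k-1}\|^2-\|u_n^k\|^2, \tag{12}$$

so $u_n^k-u_n^{k-1}\to0$ for $1\le k\le M$.

Next apply (4) to $w_n^i=t_iS_i'w_n^{i+1}+(1-t_i)u_n$, as in the proof of [15, Theorem 3.1]. Since $\|S_i'w_n^{i+1}\|\le\|w_n^{i+1}\|$, we get, for $n\ge i$,

$$t_i\big(\|u_n\|^2-\|w_n^{i+1}\|^2\big)+t_i(1-t_i)\|S_i'w_n^{i+1}-u_n\|^2\le\|u_n\|^2-\|w_n^i\|^2. \tag{13}$$

Both terms on the left are nonnegative, and the right side tends to $0$ for $i=1$. By induction on $i$, all three terms tend to $0$ for every fixed $i$. Thus

$$S_i'w_n^{i+1}-u_n\to0\qquad\text{and}\qquad w_n^i-u_n=t_i(S_i'w_n^{i+1}-u_n)\to0.$$

For fixed $k$ and $i$, each of $u_n^k$, $w_n^i$, $S_i'w_n^{i+1}$ and $y_n$ therefore differs from $x_n$ by a null sequence. In particular they all converge weakly to $q$. Moreover, using Lemma 4(c) and (iii) for the second limit,

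$$w_n^{i+1}-S_i'w_n^{i+1}\to0,\qquad \|u_n^k-T_1^{F_k}u_n^k\|\le\frac{\|u_n^{k-1}-u_n^k\|}{r_{k,n}}\to0 .$$

By Lemma 5, $q$ is fixed by every $S_i'$ and every $T_1^{F_k}$. Hence $q\in\Omega$.

**Step 3.** *For every $\varepsilon>0$ there is an $N$ such that*

$$\|x_{n+1}\|\le\max\{\varepsilon,\ (1-c\alpha_n)\|x_n\|\}\qquad\forall n\ge N. \tag{14}$$

Suppose that the inequality fails for all $n$ in an infinite set $J$. For $n\in J$ we have $\|x_{n+1}\|>\varepsilon$ and

$$\|y_n\|\le\|x_n\|\le\frac{\|x_{n+1}\|}{1-c\alpha_n}. \tag{15}$$

By (11), (15) and the Cauchy–Schwarz inequality,

$$\langle x_{n+1}-\alpha_nv,\,x_{n+1}\rangle\le(1-c\alpha_n)\|x_{n+1}\|^2 .$$

Cancelling $\|x_{n+1}\|^2$ and dividing by $\alpha_n$, we obtain

$$c\|x_{n+1}\|^2\le\langle v,x_{n+1}\rangle\qquad\forall n\in J. \tag{16}$$

In particular $\|x_{n+1}\|\le\|v\|/c$ on $J$. After shrinking $J$, we may assume that $x_{n+1}\rightharpoonup q$ and $\|x_{n+1}\|\to d\ge\varepsilon$ along $J$. By (15), $x_n$ and $y_n$ are bounded on $J$, so along $J$

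$$x_{n+1}-y_n=\alpha_n\big(\gamma f(x_n)-\mu Ay_n\big)\to0 .$$

Hence $y_n\rightharpoonup q$ and $\|y_n\|\to d$, and (15) forces $\|x_n\|\to d$. Step 2 gives $q\in\Omega$. Now (16) and (8) imply $0<cd^2\le\langle v,q\rangle\le0$, a contradiction.

**Step 4.** *$x_n\to0$.*

Iterating (14) gives

$$\|x_{n+1}\|\le\max\Big\{\varepsilon,\ \|x_N\|\prod_{j=N}^n(1-c\alpha_j)\Big\}\qquad\forall n\ge N.$$

The product tends to $0$ because $\sum_j\alpha_j=\infty$. So $\|x_n\|\le\varepsilon$ for all large $n$, and $\varepsilon>0$ was arbitrary. ∎

The choice $\beta_n\equiv0$ is allowed, so [7, Corollary 17] follows as well.

**Corollary 7** *Under the hypotheses of Theorem 6 other than (ii), every sequence satisfying*

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu A)W_nT^{F_M}_{r_{M,n}}\cdots T^{F_1}_{r_{1,n}}x_n$$

*converges strongly to the solution of (3).*

**Remark 8** Theorem 6 also holds for any real sequence with $0\le\liminf_n\beta_n\le\limsup_n\beta_n<1$. Apart from the boundedness of $\{\beta_n\}$, the assumption $\beta_n\in[0,1]$ was used only for (10). Put $D_n=\|x_n\|^2-\|w_n^1\|^2$. Inequalities (9), (12) and (13) hold for any $\beta_n$, and with the triangle inequality they give

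$$\|x_n-w_n^1\|^2\le KD_n,\qquad K=\Big(M+\sqrt{t_1/(1-t_1)}\Big)^2 .$$

For large $n$ we have $-1/(2K)\le\beta_n<1$, and then (4) yields

$$\|x_n\|^2-\|y_n\|^2=(1-\beta_n)\big(D_n+\beta_n\|x_n-w_n^1\|^2\big)\ge\tfrac12(1-\beta_n)D_n .$$

This is (10) up to a factor $\frac12$. The rest of the proof needs only large $n$ and is unchanged.

**Remark 9** Maingé's test corresponds to replacing the factor $1-c\alpha_n$ in (14) by $1$. The remaining steps are then known only not to increase the distance, and a second argument must show that its limit is zero. With the factor $1-c\alpha_n$, those steps drive the distance down by themselves. Compared with the proofs of [14, Lemma 3.3] and [15, Theorem 4.3], this removes:

- the preliminary bound on the whole orbit;
- the recurrence with an error term, and Xu's lemma or its proof;
- the separate treatment of the increasing steps and of the whole sequence.

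Step 2 also replaces the weighted sums and joint residual estimates of [15, Theorems 3.1 and 4.2] by a qualitative induction. In [15] those estimates lead to convergence rates under an error bound. We make no claim about rates.

## 4 Numerical example

The following exactly solvable case shows that both terms of the maximum in (14) are needed. It satisfies the hypotheses of Theorem 6, but not condition (iii) of Theorem 1.

**Example** Let $H=C=\mathbb R$, $M=1$, $F_1(x,y)=x(y-x)$ and $S_i=I$. Then $T_r^{F_1}x=x/(1+r)$, $W_n=I$ and $\Omega=\{0\}$. Take $A=I$, $L=\eta=\mu=\gamma=1$, $f\equiv2$ and $\rho=\frac14$, so that $c=\frac18$. Let $\beta_n=0$ and $\alpha_n=1/(n+1)$. Let $r_{1,n}=3$ for odd $n$ and $r_{1,n}=\frac12$ for even $n$. Then (2) becomes

$$(n+1)x_{n+1}=2+\frac{nx_n}{1+r_{1,n}}.$$

Starting from $x_1=4$, induction gives $x_n=4/n$ for odd $n$ and $x_n=3/n$ for even $n$.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
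|---|---|---|---|---|---|---|---|
| $x_n$ | $4$ | $3/2$ | $4/3$ | $3/4$ | $4/5$ | $1/2$ | $4/7$ |

At odd $n$ we have $x_{n+1}<\frac34x_n<(1-c\alpha_n)x_n$, so the step contracts. At even $n\ge4$ we have $x_{n+1}>x_n$, and (14) holds for large $n$ only through the term $\varepsilon$.

## References

[1] P. L. Combettes, S. A. Hirstoaga, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.*, 6, 2005, pp. 117–136.

[2] F. E. Browder, W. V. Petryshyn, Construction of fixed points of nonlinear mappings in Hilbert space, *J. Math. Anal. Appl.*, 20, 1967, pp. 197–228.

[3] M. Tian, A general iterative algorithm for nonexpansive mappings in Hilbert spaces, *Nonlinear Anal.*, 73, 2010, pp. 689–694.

[4] G. Marino, H. K. Xu, A general iterative method for nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.*, 318, 2006, pp. 43–52.

[5] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, *Stud. Comput. Math.*, 8, 2001, pp. 473–504.

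[6] H. He, S. Liu, Y. J. Cho, An explicit method for systems of equilibrium problems and fixed points of infinite family of nonexpansive mappings, *J. Comput. Appl. Math.*, 235, 2011, pp. 4128–4139.

[7] P. Duan, J. Zhao, *A general iterative algorithm for system of equilibrium problems and infinitely many strict pseudo-contractions*.

[8] T. Suzuki, Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals, *J. Math. Anal. Appl.*, 305, 2005, pp. 227–239.

[9] K. Shimoji, W. Takahashi, Strong convergence to common fixed points of infinite nonexpansive mappings and applications, *Taiwanese J. Math.*, 5, 2001, pp. 387–404.

[10] H. K. Xu, An iterative approach to quadratic optimization, *J. Optim. Theory Appl.*, 116, 2003, pp. 659–678.

[11] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.*, 16, 2008, pp. 899–912.

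[12] S. Saejung, K. Wongchan, Strong convergence for a strongly quasi-nonexpansive sequence in Hilbert spaces, *Abstr. Appl. Anal.*, 2013, Article ID 174302.

[13] K. Aoyama, F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, *Fixed Point Theory Appl.*, 2014, Article 17.

[14] K. Aoyama, M. Toyoda, Approximation of common fixed points of strongly nonexpansive sequences in a Banach space, arXiv:1804.10757.

[15] E. Sulaver, Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems, arXiv:2612.42517.

[16] F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Arch. Rational Mech. Anal.*, 24, 1967, pp. 82–90.

[17] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student*, 63, 1994, pp. 123–145.

[18] R. E. Bruck, S. Reich, Nonexpansive projections and resolvents of accretive operators in Banach spaces, *Houston J. Math.*, 3, 1977, pp. 459–470.
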